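# Lipschitz Selections of Convex Subgradients with Nearly Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

For finite-valued convex functions on the $n$-dimensional Euclidean space, we study rules that assign to each function one of its subgradients at some point of the unit ball. Perturbations are measured by the uniform distance on that ball. We prove that the best Lipschitz constant of such a rule lies between $cn$ and $Cn\log^{3/2}(n+1)$, with absolute constants $c,C>0$. For functions that are 1-Lipschitz on the ball and for fixed $1/2\le q<1$, the best $q$-Hölder constant has the exact order $n^{q-1/2}$. Thus $1/2$ is the largest dimension-free exponent, and the growth in $n$ jumps at $q=1$. We also derive a two-sided Lipschitz estimate, in the Hausdorff distance, for suitable sets of subgradients. No calmness assumption is needed.

*Keywords:* Convex functions, subdifferentials, Lipschitz selections, Brøndsted–Rockafellar theorem, Hausdorff distance, log-concave measures.

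*2020 Mathematics Subject Classification:* 49J53, 52A41, 54C65, 90C25, 90C31.

## 1. Introduction

Let $\Gamma$ be the family of all convex functions $f\colon\mathbb R^n\to\mathbb R$, and let $\mathbb B$ be the closed unit ball of the Euclidean norm $|\cdot|$. For $x_0\in\mathbb R^n$ and $\alpha>0$, put
$$d_\alpha(f_1,f_2):=\max_{x\in x_0+\alpha\mathbb B}|f_1(x)-f_2(x)|.$$
Beer, Cánovas, López and Parra [3, Theorem 3.4] proved that, if $0<\delta\le\alpha^2$ and $d_\alpha(f_1,f_2)\le\delta$, then
$$\partial f_1(x_0)\subset\partial f_2\big(x_0+\sqrt\delta\,\mathbb B\big)+4\sqrt\delta\,\mathbb B .$$
This estimate is uniform in the functions and free of the dimension. It is one-sided, however, and the subgradient of $f_2$ that it provides depends on $f_1$. The two-sided estimate [3, Corollary 4.4] needs a nominal function with a calm subdifferential. Such estimates are used in [4], where Hausdorff distances between sets of subgradients control the linearization of convex inequalities.

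We ask how stable a single rule for choosing subgradients can be when the ball is kept fixed. Let $\Gamma_1$ consist of the functions in $\Gamma$ that are 1-Lipschitz on $\mathbb B$, and write $d$ for the uniform distance on $\mathbb B$. A *subgradient selection* is a mapping $G\colon\Gamma_1\to\mathbb R^n$ with $G(f)\in\partial f(\mathbb B)$ for all $f$. Let $\kappa_q(n)$ be the infimum of the constants $\kappa$ for which some subgradient selection satisfies
$$|G(f_1)-G(f_2)|\le\kappa\,d(f_1,f_2)^q\quad\text{for all }f_1,f_2\in\Gamma_1 .$$
We show that $\kappa_q(n)$ has order $n^{q-1/2}$ for each $q\in[1/2,1[$, whereas
$$cn\le\kappa_1(n)\le Cn\log^{3/2}(n+1). \tag{1}$$
The two inequalities in (1) are the main results. The upper one holds on the whole of $\Gamma$, and takes the form of a Lipschitz version of the Brøndsted–Rockafellar theorem [7].

The closest antecedents are of three kinds. Proximal mappings give the exponent $1/2$ in every dimension; see [2, 9] for estimates of this type. The parametric variational principles of [10, 11] give perturbed minimizers that depend continuously on a parameter. Finally, the Steiner point selects a point from each compact convex set with a Lipschitz constant of the optimal order $\sqrt n$; see [14].

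The counterpart of the Steiner point here is the mean of $\nabla f$ over $\mathbb B$. It is $\sqrt n$-Lipschitz in $f$, but it belongs only to the convex hull of $\partial f(\mathbb B)$. The set $\partial f(\mathbb B)$ itself need not be convex: for the distance to the point $(2,0)$ in the plane, it is an arc of a circle. By (1), asking for a true subgradient costs a further factor $\sqrt n$, up to logarithms.

The paper is organized as follows. Section 2 introduces a smoothed conjugate function and an associated potential. Sections 3 and 4 prove, respectively, the upper and the lower estimate in (1), with consequences for sets of subgradients and for optimal solutions. Section 5 deals with the exponents $q<1$, and Section 6 gathers the conclusions.

## 2. Preliminaries and first results

We use standard facts of convex analysis [15] freely. As usual, $\partial f(X):=\bigcup_{x\in X}\partial f(x)$, which is compact when $X$ is. We write $p\in\partial_\eta f(x)$ if $f\ge f(x)+\langle p,\cdot-x\rangle-\eta$, and $d_H$ for the Hausdorff distance. For a positive semidefinite matrix $M$ we put $|a|_M:=\langle a,Ma\rangle^{1/2}$. The constants $c$, $C$, and those implicit in $O(\cdot)$, are absolute unless otherwise stated.

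### 2.1. On log-concave measures

Let $\nu$ be a probability measure on $\mathbb R^n$ with density proportional to $e^{-V}$, where $V$ is finite and convex. Expectation, covariance and standard deviation under $\nu$ are denoted by $\mathbb E$, $\operatorname{Cov}$ and $\operatorname{sd}$. Let $m$ be the mean of $\nu$ and $\Sigma$ its covariance matrix. For a real function $F$, the Cauchy–Schwarz inequality gives
$$\operatorname{Cov}(x,F)\in\operatorname{sd}(F)\,\Sigma^{1/2}\mathbb B. \tag{2}$$

We need two classical facts. By Borell's lemma [5], there is an absolute constant $C_0\ge1$ such that
$$(\mathbb EF^4)^{1/2}\le C_0\,\mathbb EF^2\quad\text{for every affine function }F. \tag{3}$$
By the Brascamp–Lieb inequality [6], $\Sigma\preceq2I$ if $V$ is $\frac12$-strongly convex. Applying this to the exponential tilts of $\nu$ gives $\mathbb Ee^{\langle a,x-m\rangle}\le e^{|a|^2}$. In that case, therefore,
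$$\nu\{|\langle a,x-m\rangle|>s\}\le2e^{-s^2/4}\quad\text{for }|a|=1,\ s>0. \tag{4}$$

From now on, $c_0:=(6C_0)^{-2}$.

**Lemma 2.1.** *Let $\nu$ and $\nu_0$ be log-concave measures as above, with $\int\log(d\nu/d\nu_0)\,d\nu\le Q\le3c_0$. Then*
$$\tfrac12\Sigma_0\preceq\Sigma\preceq2\Sigma_0\quad\text{and}\quad m-m_0\in\sqrt{6Q}\,\Sigma_0^{1/2}\mathbb B .$$

*Proof.* The densities satisfy $\int(\sqrt\rho-\sqrt{\rho_0})^2\le Q$, since relative entropy dominates the squared Hellinger distance. Hence
$$\Big|\int F\,d\nu-\int F\,d\nu_0\Big|\le\sqrt Q\,\big(\|F\|_{L^2(\nu)}+\|F\|_{L^2(\nu_0)}\big).$$
Apply this to the square of an affine function. By (3) and $C_0\sqrt Q\le1/3$, its two integrals differ by a factor of at most 2. This gives the first assertion. Taking $F=\langle a,x-m_0\rangle$ then gives $|\langle a,m-m_0\rangle|\le(1+\sqrt2)\sqrt Q\,|a|_{\Sigma_0}$. □

### 2.2. A smoothed conjugate

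In the rest of this section, and in the proof of Theorem 3.1, $n$ exceeds a sufficiently large absolute constant, and
$$R:=10\sqrt{n\log n},\qquad\sigma:=1/n .$$
A *state* is a pair $(u,\lambda)\in\mathbb R^n\times\,]0,+\infty[$. Given $f\in\Gamma$ and a state, define
$$\ell(y):=\frac{\langle u,y\rangle-f(y)}\lambda,\qquad V(x):=\min_{y\in R\mathbb B}\Big\{-\ell(y)+\frac{|y|^2}2+\frac{|x-y|^2}{2\sigma^2}\Big\}.$$
Inside expectations, $y$ stands for the unique minimizer $y(x)$. The function $V$ is a Moreau envelope of a 1-strongly convex function. Hence it is $\frac12$-strongly convex, and $\nabla V(x)=(x-y)/\sigma^2$ is $\sigma^{-2}$-Lipschitz.

Let $\nu,m,\Sigma$ be associated with $V$ as in Subsection 2.1, and put
$$Z:=(2\pi\sigma^2)^{-n/2}\int e^{-V},\qquad\Psi:=\lambda\log Z,\qquad S:=\Sigma-\sigma^2I,$$
$$D:=\mathbb E\ell(y)-\log Z,\qquad P:=D-|m|^2 .$$
We call $P$ the *potential* of the state. The integral $Z$ is a functional form of Hadwiger's formula for the Wills functional [12]. Our later use of (3) to control derivatives of $\Sigma$ is in the spirit of the self-concordance of the entropic barrier [8].

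**Lemma 2.2.** *The following statements hold.*

(i) $\mathbb Ey=m$, $\operatorname{Cov}(x,y)=S$, *and* $0\preceq\operatorname{Cov}(y,y)\preceq S\preceq\Sigma\preceq2I$. *In particular, $|m|\le R$.*

(ii) *$\Psi$ is convex and continuously differentiable in $(u,\lambda)$, with gradient $(m,-D)$.*

(iii) $-n\log(3n)\le P+\frac12|m|^2\le n$.

(iv) *The minimizer $x^*$ of $V$ satisfies $|x^*-m|\le\sqrt{2n}$. If $|x^*|<R$, then $u-\lambda x^*\in\partial f(x^*)$.*

(v) *The function $\psi:=\ell(y)-2\langle m,y\rangle$ satisfies $\operatorname{sd}(\psi)\le3R^2$.*

*Proof.* (i) Integration by parts gives $\mathbb E\nabla V=0$, $\operatorname{Cov}(x,\nabla V)=I$ and $\operatorname{Cov}(\nabla V,\nabla V)=\mathbb E\nabla^2V\preceq\sigma^{-2}I$. Now substitute $y=x-\sigma^2\nabla V$.

(ii) For each $x$, $-V(x)$ is a supremum of affine functions of $(u/\lambda,1/\lambda)$. So $\log Z$ is convex in these variables, and $\Psi$ is a restriction of its perspective function. As $y(x)$ is unique, $V(x)$ is continuously differentiable in $(u,\lambda)$, and it may be differentiated with $y$ held fixed. This gives the gradient.

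(iii) Using one fixed $z\in R\mathbb B$ in the definition of $V$ shows that $\log Z\ge\ell(z)-|z|^2/2$. Hence $D\le\frac12\mathbb E|y|^2\le\frac12|m|^2+n$.

On the other hand, $\ell(y)\ge-V(x)+|y|^2/2$, so $D\ge\frac12|m|^2-(\mathbb EV+\log Z)$. The quantity in parentheses is the entropy of $\nu$ minus $\frac n2\log(2\pi\sigma^2)$. Since $\Sigma\preceq2I$, that entropy is at most $\frac n2\log(4\pi e)$, and (iii) follows.

(iv) Put $\Theta:=\langle\nabla V,x-x^*\rangle$. Then $\mathbb E\Theta=n$ and $\Theta\ge\frac12|x-x^*|^2$, which proves the first assertion. The second holds because $x^*$ minimizes $-\ell+\frac12|\cdot|^2$ on $R\mathbb B$.

(v) Put $W:=V-\min V$, so that $0\le W\le\Theta$. Integration by parts gives
$$\mathbb EW^2\le\mathbb E(W\Theta)=n\,\mathbb EW+\mathbb E\Theta\le n^2+n.$$
Since $0\le-\ell(y)+|y|^2/2-\min V\le W$, we get $\operatorname{sd}(\ell(y))\le n+1+R^2/2\le R^2$. Finally, $|\langle m,y\rangle|\le R^2$. □

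We shall let $f$ move along a segment $t\mapsto f+th$ of $\Gamma$, with $|h|\le1$ on $R\mathbb B$. The argument for (ii), with dominated convergence, shows that $\Psi$, $m$ and $\Sigma$ are continuously differentiable in $(t,u,\lambda)$.

Suppose that the state also depends on $t$, and denote derivatives in $t$ by dots. Put
$$v:=\dot u-2\dot\lambda m,\qquad\zeta:=-\lambda\dot V=\langle v,y\rangle-h(y)-\dot\lambda\psi .$$
Differentiation under the integral sign gives
$$\lambda\dot m=\operatorname{Cov}(x,\zeta)=Sv-\operatorname{Cov}\big(x,h(y)+\dot\lambda\psi\big), \tag{5}$$
$$\lambda\dot\Sigma=\operatorname{Cov}\big((x-m)(x-m)^{T},\zeta\big). \tag{6}$$

### 2.3. On the growth of the potential

We now describe two ways of decreasing $\lambda$. Subscripts indicate the state to which a quantity belongs.

**Lemma 2.3.** *Along a solution of $du/d\lambda=2m(u,\lambda)$, the potential does not decrease as $\lambda$ decreases.*

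*Proof.* For two states on the curve with $\lambda_1<\lambda_0$, the monotonicity of $\nabla\Psi$ gives
$$P_1-P_0\ge\Big\langle m_1-m_0,\ \frac{u_0-u_1}{\lambda_0-\lambda_1}-m_0-m_1\Big\rangle .$$
On a compact arc of the curve $m$ is Lipschitz, so the right-hand side is bounded in modulus by a multiple of $(\lambda_0-\lambda_1)^2$. Summing over finer and finer partitions proves the claim. □

Next, fix a state $(u_0,\lambda_0)$ and a symmetric matrix $A$ with $0\preceq A\preceq I$. For $0<\lambda\le\lambda_0$, consider the equation
$$u=u_0-2(\lambda_0-\lambda)(m_0+A\Delta),\qquad\Delta:=m(u,\lambda)-m_0 . \tag{7}$$
It has a solution by Brouwer's theorem, because $m$ is bounded. The solution is unique: for two solutions $u,\tilde u$, monotonicity gives $0\le\langle u-\tilde u,m-\tilde m\rangle=-2(\lambda_0-\lambda)|m-\tilde m|_A^2$. It is continuously differentiable in all the data, because $AS$ has nonnegative eigenvalues.

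Along this solution, define
$$Q(\lambda):=P-P_0+|\Delta|^2_{I-A},\qquad g(\lambda):=\Phi(\lambda,\Delta),$$
where
$$\Phi(\lambda,z):=\Psi\big(u_0-2(\lambda_0-\lambda)(m_0+Az),\lambda\big)+(\lambda_0-\lambda)\big(|m_0|^2+\langle2m_0+z,Az\rangle\big).$$

**Lemma 2.4.** (i) *The point $z=\Delta$ minimizes $\Phi(\lambda,\cdot)$, the function $g$ is convex, and $-g'=P_0+Q$. In particular, $Q$ is nonincreasing and $Q\ge Q(\lambda_0)=0$.*

(ii) *At the state $(u,\lambda)$, the function $\omega:=(\ell-\ell_0)(y)-\log(Z/Z_0)$ satisfies*
$$\log(d\nu/d\nu_0)\le\omega\quad\text{and}\quad\mathbb E\omega\le Q(\lambda).$$

*Proof.* (i) The function $\Phi(\lambda,\cdot)$ is convex, and its gradient at $\Delta$ is $2(\lambda_0-\lambda)A(m_0+\Delta-m)=0$. For $\lambda<\lambda_0$, $\Phi$ is jointly convex in the variables $\lambda$ and $(\lambda_0-\lambda)z$. Hence $g$ is convex. Differentiating with $z=\Delta$ held fixed, we obtain
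$$g'=-D+2\langle m,m_0+A\Delta\rangle-|m_0|^2-\langle2m_0+\Delta,A\Delta\rangle=-P-|\Delta|^2_{I-A}.$$

(ii) Using $y(x)$ in the definition of $V_0(x)$ gives $V_0-V\le(\ell-\ell_0)(y)$, which is the first inequality. Moreover,
$$\lambda_0\ell_0=\lambda\ell+\langle u_0-u,\cdot\rangle. \tag{8}$$
From (8) and the convexity of $\Psi$ we get
$$\begin{aligned}\lambda_0\,\mathbb E\omega&=\Psi_0-\Psi-\langle m,u_0-u\rangle+(\lambda_0-\lambda)D\\&\le(\lambda_0-\lambda)(D-D_0)-\langle\Delta,u_0-u\rangle\\&=(\lambda_0-\lambda)\big(Q(\lambda)-|\Delta|_A^2\big)\le\lambda_0Q(\lambda).\qquad\square\end{aligned}$$

## 3. Upper Lipschitz type estimates for subgradients

**Theorem 3.1.** *There is an absolute constant $C$ such that, with $L_n:=Cn\log^{3/2}(n+1)$, the following holds. For all $n\ge1$, $x_0\in\mathbb R^n$ and $\alpha>0$, there exists $G\colon\Gamma\times\mathbb R^n\to\mathbb R^n$ such that:*

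(i) $G(f,p)\in\partial f(x_0+\alpha\mathbb B)$ *for all $(f,p)$;*

(ii) $|G(f,p)-p|\le3\eta/\alpha$ *whenever $\eta\ge0$ and $p\in\partial_\eta f(x_0)$;*

(iii) *for all $(f_1,p_1)$ and $(f_2,p_2)$,*
$$|G(f_1,p_1)-G(f_2,p_2)|\le L_n\big(\alpha^{-1}d_\alpha(f_1,f_2)+|p_1-p_2|\big).$$

By adding dummy variables, we may assume that $n$ is large. After a translation and a dilation, we may take $x_0=0$ and $\alpha=R$. It suffices to treat $p=0$, since we can then put $G(f,p):=p+G(f-\langle p,\cdot\rangle,0)$. Our goal is thus a mapping $f\mapsto G(f)\in\partial f(R\mathbb B)$ with Lipschitz constant $O(\sqrt n\log n)$ and
$$|G(f)|\le3\eta(f)/R,\quad\text{where }\eta(f):=f(0)-\min_{R\mathbb B}f .$$

The idea is as follows. By Lemma 2.2(iii), $m$ stays well inside $R\mathbb B$ as long as the potential does not decrease. If $\lambda$ tends to zero, $u$ then approaches a true subgradient. However, each halving of $\lambda$ can add a constant to the squared sensitivity $|v|^2$. We therefore cross in one step all the scales over which the potential is almost constant. As the potential has a range of length $O(n\log n)$, only that many steps are needed.

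### 3.1. Construction of the selection

Fix a smooth, compactly supported function $\chi\colon\mathbb R\to[0,1]$ with $\chi=0$ on $]-\infty,1/20]$ and $\chi=1$ on $[1/12,2]$. Let $K:=1+C_1\log n$, where $C_1$ is the absolute constant of Lemma 3.4 below, which does not depend on $K$. For $\varepsilon>0$, put
$$\varepsilon_k:=\varepsilon\,(n^4K)^{-k},\qquad s_k:=-R^2/2+kc_0,\qquad N:=\lceil R^2/c_0\rceil .$$

Start from the state $u=0$, $\lambda=2\eta(f)/R^2+\varepsilon$, and perform rounds $k=0,\dots,N-1$. Each round has three steps. In each step, $(u_0,\lambda_0)$ denotes the incoming state and $(u_1,\lambda_1)$ the outgoing one.

*Step 1.* Follow the equation $du/d\lambda=2m$ down to $\lambda_1:=\lambda_0/n^4$.

*Step 2.* Solve (7) with $A=I$ at $\lambda_1:=\lambda_0/K$.

*Step 3.* Take $A:=\chi(\Sigma_0)$, defined by functional calculus. With the corresponding function $g$, put
$$H(s):=\min_{\varepsilon_{k+1}\le\lambda\le\lambda_0}\{g(\lambda)+s\lambda\},\qquad\lambda_1:=\frac{H(s_{k+3})-H(s_{k+2})}{c_0},$$
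and solve (7) at $\lambda_1$.

If $\lambda^{(j)}$ is any minimizer in the definition of $H(s_{k+j})$, then
$$\varepsilon_{k+1}\le\lambda^{(3)}\le\lambda_1\le\lambda^{(2)}\le\lambda_0 . \tag{9}$$
Hence round $k$ starts with $\lambda\ge\varepsilon_k$, and the construction is well defined.

**Lemma 3.2.** *The potential never decreases from one step to the next, and it stays in $[-R^2/2,n]$. In every Step 3, $Q\le3c_0$ at $\lambda_1$, $\lambda^{(2)}$ and $\lambda^{(3)}$. The final state has $\lambda=\varepsilon_N$, and its first component $G_\varepsilon(f)$ satisfies*
$$|G_\varepsilon(f)|\le3\eta(f)/R+2R\varepsilon,\qquad\operatorname{dist}\big(G_\varepsilon(f),\partial f(R\mathbb B)\big)\le R\varepsilon .$$

*Proof.* At the initial state, strong convexity gives $|x^*|^2\le\eta(f)/\lambda\le R^2/2$. By Lemma 2.2(iv), $|m|\le0.71R$. By Lemma 2.2(iii), $P\ge-0.263R^2\ge s_0$.

We prove by induction that, after $k$ rounds,
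$$P\ge s_k\quad\text{or}\quad\lambda=\varepsilon_k . \tag{10}$$
Steps 1 and 2 do not decrease $P$, by Lemmas 2.3 and 2.4(i). If round $k$ starts with $\lambda=\varepsilon_k$, then Step 3 starts with $\lambda_0=\varepsilon_{k+1}$. It leaves the state unchanged, and $Q=0$.

Otherwise Step 3 starts with $P_0\ge s_k$. If $\lambda^{(3)}<\lambda_0$, optimality gives $P_0+Q(\lambda^{(3)})\le s_{k+3}$. If $\lambda^{(3)}=\lambda_0$, then $Q(\lambda^{(3)})=0$. In both cases $Q\le3c_0$ on $[\lambda^{(3)},\lambda_0]$. On this interval, Lemmas 2.4(ii) and 2.1 yield
$$\tfrac12\Sigma_0\preceq\Sigma\preceq2\Sigma_0,\qquad\Delta\in\sqrt{6Q}\,\Sigma_0^{1/2}\mathbb B,\qquad|\Delta|\le1 . \tag{11}$$
Since $I-A\preceq\frac1{12}\Sigma_0^{-1}$, we have $|\Delta|^2_{I-A}\le Q/2$. Therefore $P_1\ge P_0+Q(\lambda_1)/2\ge P_0$.

If $\lambda_1>\varepsilon_{k+1}$, then $\lambda^{(2)}>\varepsilon_{k+1}$ by (9), and optimality gives
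$$P_0+Q(\lambda_1)\ge P_0+Q(\lambda^{(2)})\ge s_{k+2}.$$
Thus $P_1\ge(s_k+s_{k+2})/2=s_{k+1}$, and (10) is proved. As $P\le n<s_N$, the final value of $\lambda$ is $\varepsilon_N$.

Throughout the construction, $|m|^2\le2(n-P)\le(0.73R)^2$. Together with (11), this shows that every step satisfies $|u_1-u_0|\le\frac32R(\lambda_0-\lambda_1)$. Summation gives the bound on $|G_\varepsilon(f)|$. The last assertion follows from Lemma 2.2(iv). □

### 3.2. Uniform estimates with respect to functions

Let $f$ move along a segment as in Subsection 2.2. The initial state is Lipschitz in $t$. Each later operation is either continuously differentiable or a minimum of a continuously differentiable family over a compact set. So all the states, and all the values of $H$ that are used, are Lipschitz in $t$. We work at a value of $t$ where they are all differentiable.

**Lemma 3.3.** (i) *In Step 1, if $|v_0|\le n/2$, then $|v_1|^2\le|v_0|^2+20\log n$.*

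(ii) *In Step 2, if $|v_0|\le n$ and $|\dot\lambda_0|\le n^{-3}$, then*
$$|v_1|^2+2(K-1)|v_1|^2_{\Sigma_1}\le|v_0|^2+25K .$$

*Proof.* (i) Let $v(\lambda)$ be the derivative in $t$ of the solution at a fixed $\lambda$. Its values at the two endpoints are precisely $v_0$ and $v_1$. With $\tau:=-\log\lambda$, formula (5) gives $dv/d\tau=-2Sv+2\operatorname{Cov}(x,h(y))$. By (2),
$$\frac{d}{d\tau}|v|^2\le-4|v|_\Sigma^2+4\sigma^2|v|^2+4|v|_\Sigma\le1+4\sigma^2|v|^2 .$$
This is at most 5 while $|v|\le n$, and $\tau$ increases by $4\log n$.

(ii) Differentiating (7) gives
$$v_0-2\dot\lambda_0\Delta=v_1+2(K-1)\lambda_1\dot m_1 .$$
Since $|\Delta|\le2R$, the squared norm of the left-hand side is at most $|v_0|^2+1$. Also $\operatorname{sd}(h(y)+\dot\lambda_1\psi_1)\le2$. Hence (2) and (5) yield
$$\begin{aligned}|v_0|^2+1&\ge|v_1|^2+4(K-1)\big(|v_1|_{\Sigma_1}^2-\sigma^2|v_1|^2-2|v_1|_{\Sigma_1}\big)\\&\ge(1-4K\sigma^2)|v_1|^2+2(K-1)|v_1|_{\Sigma_1}^2-8K .\end{aligned}$$
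In particular $|v_1|\le2n$, so $4K\sigma^2|v_1|^2\le16K$, and (ii) follows. □

The purpose of Step 2 is the gain $2(K-1)|v_1|^2_{\Sigma_1}$. It pays for the loss in the next estimate, which is independent of the number of scales crossed.

**Lemma 3.4.** *There is an absolute constant $C_1$ such that, in Step 3, the condition $|\dot\lambda_0|\le n^{-3}$ implies*
$$|\dot\lambda_1|\le C_1\big(1+|v_0|_{\Sigma_0}\big),\qquad|v_1|^2\le|v_0|^2+C_1\log n\,\big(1+|v_0|^2_{\Sigma_0}\big).$$

*Proof.* Put $\theta:=1+|v_0|_{\Sigma_0}$ and $\mathbb D:=\Sigma_0^{1/2}\mathbb B\subset\sqrt2\,\mathbb B$. Both $A$ and $I-A$ map $\mathbb D$ into itself. At $\lambda_1$, $\lambda^{(2)}$ and $\lambda^{(3)}$ the relations (11) hold, and in particular $\Delta\in\mathbb D$.

*The derivatives of $m_0$ and $A$.* By Lemma 2.2, $\operatorname{sd}(\zeta_0)\le2\theta$. From (3) and (6) we get $\lambda_0\|\Sigma_0^{-1/2}\dot\Sigma_0\Sigma_0^{-1/2}\|\le2C_0\theta$ in operator norm. Writing $\chi(s)=\int\hat\chi(\xi)e^{i\xi s}d\xi$, we have
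$$\dot A=\int i\xi\,\hat\chi(\xi)\int_0^1e^{ir\xi\Sigma_0}\,\dot\Sigma_0\,e^{i(1-r)\xi\Sigma_0}\,dr\,d\xi .$$
The exponentials are unitary and commute with $\Sigma_0$. Hence $\lambda_0\|\Sigma_0^{-1/2}\dot A\Sigma_0^{-1/2}\|=O(\theta)$. Together with (2) and (5), this gives
$$\lambda_0\dot m_0\in O(\theta)\,\mathbb D,\qquad\lambda_0\dot A\Delta\in O(\theta)\,\mathbb D . \tag{12}$$

*The derivative of $\lambda_1$.* Let $s\in\{s_{k+2},s_{k+3}\}$. In the definition of $H(s)$, write $\lambda=(1-a)\varepsilon_{k+1}+a\lambda_0$ with $a\in[0,1]$. The derivative of $H(s)$ equals that of $\Phi(\lambda,z)+s\lambda$ with a minimizing $a$, and $z=\Delta$, held fixed. The terms containing $\dot\lambda_0$ are $O(R^2n^{-3})$. Collecting the others, we find
$$\dot H(s)=\langle m,\dot u_0\rangle-\mathbb Eh(y)-(\lambda_0-\lambda)\big(2\langle(I-A)\Delta,\dot m_0\rangle+\langle\Delta,\dot A\Delta\rangle\big)+O(1).$$
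Here $\langle m,\dot u_0\rangle=\langle m_0,\dot u_0\rangle+\langle\Delta,v_0\rangle+O(1)$, and $|\langle\Delta,v_0\rangle|\le\theta$. By (12),
$$\dot H(s)=\langle m_0,\dot u_0\rangle+O(\theta).$$
The first term does not depend on $s$, so $\dot\lambda_1=O(\theta)$.

*The derivative of $u_1$.* From now on $\Delta=m_1-m_0$, and expectations refer to the outgoing state. Differentiating (7), we obtain $v_1=v_0+e+z$, where
$$e:=-2\dot\lambda_0A\Delta-2\dot\lambda_1(I-A)\Delta-2(\lambda_0-\lambda_1)\big((I-A)\dot m_0+\dot A\Delta\big),$$
$$z:=-2(\lambda_0-\lambda_1)A\dot m_1 .$$
The preceding estimates show that $e\in O(\theta)\mathbb D$. We claim that
$$|z|=O\big(\theta\sqrt{\log n}\big). \tag{13}$$

Put $b:=1-\lambda_1/\lambda_0$. If $b=0$, then $z=0$, so assume that $b>0$. By (7) and (8), the function $\omega$ of Lemma 2.4 satisfies
$$\omega=b\big(\psi_1+2\langle(I-A)\Delta,y\rangle\big)+\text{constant}. \tag{14}$$
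That lemma gives $\mathbb Ee^{-\omega}\le1$ and $\mathbb E\omega\le1$, whence $\mathbb E|\omega|\le3$. By (14) and Lemma 2.2(v), $(\mathbb E\omega^2)^{1/2}\le n^2$.

For a unit vector $a$, put $X:=\langle a,x-m_1\rangle$ and $r:=10\sqrt{\log n}$. By (4),
$$|\mathbb E(X\omega)|\le3r+n^2\big(\mathbb E(X^2\mathbf 1_{|X|>r})\big)^{1/2}=O\big(\sqrt{\log n}\big).$$
So (14) gives $|\operatorname{Cov}(x,\psi_1)|=O(b^{-1}\sqrt{\log n})$. Moreover, $|S_1(v_0+e)|\le2|v_0+e|_{\Sigma_0}=O(\theta)$ by (11). Therefore (5) reads
$$\lambda_1\dot m_1=S_1z+w,\qquad|w|=O\big(b^{-1}\theta\sqrt{\log n}\big).$$

Thus $z=-\frac{2b}{1-b}A(S_1z+w)$. Since $A^2\preceq A$, it follows that
$$\frac{1-b}{2b}|z|^2+|z|^2_{S_1}\le|z|\,|w| .$$
The vector $z$ lies in the range of $A$, on which the eigenvalues of $\Sigma_0$ are at least $1/20$. By (11), $|z|_{S_1}^2\ge(\frac1{40}-\sigma^2)|z|^2\ge\frac1{50}|z|^2$. Hence $|z|\le50\,b\,|w|$, which proves (13).

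Using once more that $z$ lies in the range of $A$, we conclude that $e+z\in O(\theta\sqrt{\log n})\,\mathbb D$. Consequently,
$$|v_1|^2=|v_0|^2+2\langle v_0,e+z\rangle+|e+z|^2\le|v_0|^2+O(\theta^2\log n).\qquad\square$$

*Proof of Theorem 3.1.* We claim that, after $k\le N$ rounds,
$$|v|^2\le1+k\,(20\log n+26K)\quad\text{and}\quad|\dot\lambda|\le n . \tag{15}$$
Initially $|\dot\lambda|\le4/R^2$ and $|v|\le8/R$, so (15) holds for $k=0$.

Assume (15) at the start of a round. Since $N=O(n\log n)$, it gives $|v|=O(\sqrt n\log n)$, so Lemma 3.3(i) applies. After Step 1 we have $|\dot\lambda|\le n^{-3}$, so Lemmas 3.3(ii) and 3.4 apply as well. Since $K-1=C_1\log n$, the gain in Step 2 absorbs the term $C_1\log n\,|v_0|_{\Sigma_0}^2$ of Step 3. The round therefore increases $|v|^2$ by at most $20\log n+26K$, and it ends with $|\dot\lambda|=O(\sqrt n\log n)\le n$. This proves (15).

The final value of $\lambda$ is the constant $\varepsilon_N$, so $v=\dot u$ at the final state. Integrating along segments of $\Gamma$, we see that $G_\varepsilon$ is $O(\sqrt n\log n)$-Lipschitz for the uniform distance on $R\mathbb B$, uniformly in $\varepsilon$.

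Let $G(f)$ be the limit of the bounded sequence $G_{1/j}(f)$ along a fixed free ultrafilter. Then $G$ has the same Lipschitz bound. By Lemma 3.2, $G(f)\in\partial f(R\mathbb B)$ and $|G(f)|\le3\eta(f)/R$. Undoing the dilation multiplies both bounds by $R/\alpha$. □

We obtain a two-sided Lipschitz estimate that involves neither a nominal function nor calmness.

**Corollary 3.5.** *Let $X\subset\mathbb R^n$ be nonempty and compact, and let $\alpha>0$. There is a compact-valued mapping $\mathcal L\colon\Gamma\rightrightarrows\mathbb R^n$ such that, for all $f,f_1,f_2\in\Gamma$,*
$$\partial f(X)\subset\mathcal L(f)\subset\partial f(X+\alpha\mathbb B),\qquad d_H\big(\mathcal L(f_1),\mathcal L(f_2)\big)\le\frac{L_n}\alpha\max_{X+\alpha\mathbb B}|f_1-f_2| .$$

*Proof.* Let $G_x$ be the mapping of Theorem 3.1 for the center $x$. Let $\mathcal L(f)$ be the closure of $\{G_x(f,p):x\in X,\ p\in\mathbb R^n\}$. Property (ii) with $\eta=0$ gives the first inclusion. Properties (i) and (iii) give the rest. □

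## 4. Lower Lipschitz type estimates for subgradients

We now build functions whose $n$ variables act at widely separated amplitudes. A selection must respond to a perturbation in each variable. These perturbations can be given almost disjoint supports, so that their sum is hardly larger than any one of them. The final averaging of a derivative belongs to the tradition of lower bounds for Lipschitz extensions [13].

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every $L$-Lipschitz subgradient selection on $\Gamma_1$ has $L\ge cn$.*

*Proof.* Let $G$ be such a selection. Linear functions show that $L\ge1$, so we may assume that $n$ is large. Put
$$w:=40/\sqrt n\le1,\qquad\gamma:=w/(3n),\qquad\beta(s):=w^2\sin(s/w).$$
Fix a smooth function $\vartheta\colon\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

*The family of functions.* We define functions $f_k$ of $x_1,\dots,x_k$ and points $z^k\in\mathbb R^k$, depending on parameters $a_1,b_1,\dots,a_k,b_k\in[0,1]$. Let $f_0:=0$ and
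$$f_k:=f_{k-1}+T_k\big[x_k^2+\vartheta_k(x)\big(a_k\beta(x_k)-b_k\big)\big],\qquad\vartheta_k(x):=\prod_{j<k}\vartheta\Big(\frac{x_j-z_j^{k-1}}\gamma\Big).$$
The point $z^k$ is determined by $G(f_k)=(\nabla f_k(z^k),0)$. The constants $T_k>0$ are chosen successively, so small that the following hold for all values of the parameters:

(a) $f_k$ is $(1-2^{-k})$-Lipschitz on $\mathbb B$ and uniformly strongly convex in $(x_1,\dots,x_k)$;

(b) $|z^k_j-z_j^{k-1}|\le2^{-k}\gamma$ for $j<k$;

(c) for $j<k$, the function $f_k-f_{k-1}$ is Lipschitz in each of $a_j$ and $b_j$, for the uniform norm, with constant at most $T_jw^2/(2n^2)$.

This is possible because the bracket does not depend on $T_k$, and its second derivatives in $x$ are bounded. Indeed, the last diagonal entry of the Hessian of $f_k$ is at least $T_k$, and the other entries change by at most a fixed multiple of $T_k$. The Schur complement then gives the strong convexity in (a). It follows that $z^k$ is unique, that $|z^k|\le1$, and that $z^k$ is Lipschitz in the parameters.

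Property (b) holds for small $T_k$ because $f_{k-1}$ is strongly convex, and because $G(f_k)-G(f_{k-1})$ and $\nabla(f_k-f_{k-1})$, the latter on $\mathbb B$, tend to zero uniformly with $T_k$. Property (c) follows from the Lipschitz dependence of $z^{k-1}$ on the parameters.

Write $z:=z^n$. By (b), each $\vartheta_k$ equals 1 near $z$, and $\vartheta_k(x)=0$ if $|x_j-z_j|\ge3\gamma$ for some $j<k$. In particular,
$$U_k:=G(f_n)_k/T_k=2z_k+a_k\beta'(z_k),\qquad|U_k-a_kw|\le3|z_k| . \tag{16}$$

*An upper bound for the total response.* Consider, in the parameter space, the vector fields
$$X_k:=\frac\partial{\partial a_k}+\beta(z_k)\frac\partial{\partial b_k}.$$
At almost every parameter value, $G(f_n)$ and all the $z^k$ are differentiable. Fix such a value and signs $\epsilon_k=\pm1$. By (c), the derivative of $f_n$ along $\sum_k\epsilon_kX_k/T_k$ differs by at most $w^2$ from
$$\sum_k\epsilon_k\vartheta_k(x)\big(\beta(x_k)-\beta(z_k)\big).$$

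Given $x$, let $j$ be the first index with $|x_j-z_j|\ge3\gamma$, and $j=n+1$ if there is none. The terms with $k>j$ vanish. The term with $k=j$ is at most $2w^2$ in modulus, and each earlier term is at most $3\gamma w=w^2/n$. The derivative thus has uniform norm at most $4w^2$, and so
$$\Big|\sum_k\epsilon_kT_k^{-1}X_k\,G(f_n)\Big|\le4Lw^2 .$$
Take the inner product with $(\epsilon_1,\dots,\epsilon_n)$ and average over the signs. This gives
$$\sum_kX_kU_k\le4Lw^2\sqrt n=6400\,L/\sqrt n . \tag{17}$$

*A lower bound for its average.* Let $\mathbb E$ denote integration over the parameters with density $\prod_k2\sin^2(\pi a_k)$. Note that $\mathbb E\cot^2(\pi a_k)=1$. Integration by parts and (16) give
$$\mathbb E\frac{\partial U_k}{\partial a_k}=w-\mathbb E\big[2\pi\cot(\pi a_k)(U_k-a_kw)\big]\ge w-6\pi(\mathbb Ez_k^2)^{1/2}.$$
Since $|z|\le1$, the sum of these terms is at least $(40-6\pi)\sqrt n\ge21\sqrt n$.

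By (16) again, $\int_0^1\beta(z_k)\,(\partial U_k/\partial b_k)\,db_k$ is the integral of $\beta\,(2+a_k\beta'')$ between two points of $[-1,1]$. Its modulus is therefore at most $6w^2$. Averaging (17), we obtain
$$21\sqrt n-9600\le6400\,L/\sqrt n,$$
and the theorem follows. □

The same orders of growth govern the stable choice of exact optimal solutions when the objective may be tilted.

**Corollary 4.2.** *Let $n\ge2$, and fix a unit vector $e\in\mathbb R^n$. Consider the mappings that assign to each nonempty compact convex set $F\subset\mathbb R^n$ a maximizer of $\langle e_F,\cdot\rangle$ over $F$, for some $e_F\in e+\frac12\mathbb B$. The best Lipschitz constant of such a mapping with respect to $d_H$ lies between $cn$ and $3L_n$, for an absolute constant $c>0$.*

*Proof.* For the upper bound, apply Theorem 3.1 to the support function of $F$, with $x_0=e$, $\alpha=1/2$ and $p=0$.

For the lower bound, we may take $e=(0,-1)\in\mathbb R^{n-1}\times\mathbb R$. For $f\in\Gamma_1$ in dimension $n-1$, put
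$$\phi_f(u):=\max_{x\in\mathbb B}\{\langle u,x\rangle-f(x)\},\qquad F_f:=\{(u,s):|u|\le1,\ \phi_f(u)\le s\le\phi_f(0)+1\}.$$
Then $d_H(F_{f_1},F_{f_2})\le d(f_1,f_2)$. Every vector in $e+\frac12\mathbb B$ is a positive multiple of some $(x,-1)$ with $|x|<1$. Since $\partial f(x)$ is a nonempty subset of the unit ball, every corresponding maximizer $(u,s)$ over $F_f$ has $u\in\partial f(x)$. Now apply Theorem 4.1. □

## 5. Hölder type estimates for subgradients

Below the exponent 1, the contributions of the different scales can simply be added. The construction that follows is a smoothed form of recursive regularization, an idea used in [1] to find points with small gradient.

**Theorem 5.1.** *For $1/2\le q<1$ there is a constant $C_q$, depending only on $q$, such that*
$$c\,n^{q-1/2}\le\kappa_q(n)\le C_q\,n^{q-1/2}\quad\text{for all }n\ge1 .$$

*Proof.* For the upper bound, put $\lambda_k:=2^{2-k}$ and $r_k:=(k+3)^{-2}$ for $k\ge0$. Given $f\in\Gamma_1$, let $\phi_f$ be as in the preceding proof, and let $J_k:=(I+\lambda_k\partial\phi_f)^{-1}$. Denote by $\bar J_k(p)$ the mean of $J_k$ over $p+r_k\lambda_k\mathbb B$. Define
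$$p_0:=0,\qquad p_{k+1}:=\tfrac12\big(p_k+\bar J_k(p_k)\big).$$
Write $p_k=u_k+\lambda_k\xi_k$, with $u_k:=J_k(p_k)$ and $\xi_k\in\partial\phi_f(u_k)$.

The point $\xi_0$ minimizes $f+2|\cdot|^2$ on $\mathbb B$, so $|\xi_0|\le1/2$. Since $J_k$ is nonexpansive, $p_{k+1}$ lies within $r_k\lambda_{k+1}$ of $u_k+\lambda_{k+1}\xi_k$. Since $I-J_{k+1}$ is nonexpansive too, $|\xi_{k+1}-\xi_k|\le r_k$. Hence $|\xi_k|<1$ and $u_k\in\partial f(\xi_k)$ for all $k$. Also $|p_{k+1}-p_k|\le\lambda_k$. Therefore $p_k$ and $u_k$ converge to a common point $G(f)\in\partial f(\mathbb B)$.

Now change $f$ by at most $\delta$ on $\mathbb B$. Then $\phi_f$ and its Moreau envelopes change by at most $\delta$. By strong convexity, $J_k$ changes by at most $\sqrt{2\lambda_k\delta}$ at each point.

There is a second bound for $\bar J_k$. The mapping $(I-J_k)/\lambda_k$ is the gradient of a Moreau envelope of $\phi_f$. By the divergence theorem, if $F$ is smooth and $|F|\le\delta$, then the mean of $\nabla F$ over a ball of radius $\rho$ has norm at most $\sqrt n\,\delta/\rho$. Thus $\bar J_k$ changes by at most $\sqrt n\,\delta/r_k$.

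Each step of the recursion is nonexpansive in $p_k$. So $G(f)$ changes by at most
$$\sum_k\min\Big\{\sqrt{2\lambda_k\delta},\ \frac{\sqrt n\,\delta}{r_k}\Big\}\le n^{q-1/2}\,\delta^q\sum_k(2\lambda_k)^{1-q}\,r_k^{1-2q},$$
and the last series converges.

For the lower bound, put $w:=12/\sqrt n$. For $a\in\{0,1\}^n$, define
$$f_a(x):=\frac1{15}\sum_i\big(x_i^2+a_iw^2\sin(x_i/w)\big).$$
These functions are convex, and $|15\nabla f_a-wa|\le3$ on $\mathbb B$. In particular $f_a\in\Gamma_1$. For any subgradient selection $G$, the mean over $a$ of $15\sum_i(2a_i-1)G(f_a)_i$ is at least $nw/2-3\sqrt n=nw/4$.

Hence there are $a$ and $\tilde a$, differing in one coordinate, with $|G(f_a)-G(f_{\tilde a})|\ge w/30$. Since $d(f_a,f_{\tilde a})\le w^2/15$, the lower bound follows. □

## 6. Conclusions

Theorem 3.1 gives a Lipschitz choice of true subgradients on the whole of $\Gamma$, with a constant that is almost linear in the dimension. Theorem 4.1 shows that linear growth cannot be avoided. Theorem 5.1 shows that the exponent $1/2$ appearing in [3] is the largest one for which a selection can have a dimension-free constant. The following statement summarizes these results.

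**Theorem 6.1.** *For convex functions on $\mathbb R^n$ that are 1-Lipschitz on the unit ball, the best $q$-Hölder constants of subgradient selections satisfy*
$$\lim_{n\to\infty}\frac{\log\kappa_q(n)}{\log n}=\begin{cases}q-\frac12,&\text{if }\frac12\le q<1,\\[2pt]1,&\text{if }q=1.\end{cases}$$

*Proof.* For $q<1$, apply Theorem 5.1. For $q=1$, combine Theorem 4.1 with Theorem 3.1 for $x_0=0$, $\alpha=1$ and $p=0$. □

We have not decided whether the logarithmic factor in (1) is necessary. Our lower bounds concern single-valued selections, and we do not claim that the constant in Corollary 3.5 is optimal. Finally, the stability proved here is that of the subgradient. No claim is made about the point of the ball at which it is attained.
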